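\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textbf{Sinai Localization at the Unit Root of the Gaussian Random Functional Dynamic Spatio-Temporal Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Persistent spatial time series are often described by a spatial random walk. The Gaussian random functional dynamic spatio-temporal model (GRFDSTM) of Guha and Bhattacharya adds to a linear evolution a Gaussian random function of variance $\sigma_g^2$. Its covariance function has been approximated by linearization when the nonlinearity is small, under a condition that excludes the random walk. In this article we find how far such an approximation extends to the driftless random walk. We assume nondegenerate innovations, a bounded initial mean, a nonzero mean slope in the observational equation, and an evolutionary kernel from a class containing the squared exponential and Mat\'ern families. For every $\sigma_g>0$, the variance at time $t$ then grows like $(\log t)^4$ rather than $t$, and the correlation between two sites tends to one, uniformly over the plane. As both nonlinearities vanish, the linear approximation holds up to time $\sigma_g^{-\alpha}$ for every $\alpha<4$ and fails for every $\alpha>4$. The main step is a version of Sinai's localization theorem for a non-reversible chain with unbounded jumps in an unbounded, dependent environment.
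\end{abstract}

\section{Introduction}

Many environmental and economic series recorded over a network of sites show little tendency to return to a mean level. The simplest dynamic model for them is the spatial random walk, in which a new spatially correlated shock is added to the state at each time. Since exact linearity is hard to defend, it is natural to center a nonparametric prior at this model. The Gaussian random functional dynamic spatio-temporal model (GRFDSTM) of Guha and Bhattacharya \cite{GB} allows this, because its observational and evolutionary functions are Gaussian processes with linear means.

The covariance function of the GRFDSTM has no closed form. Theorem 3.5 of \cite{GB} approximates it by discarding the nonlinear terms when their variances are small, with an error asserted to be uniform in space and time. It assumes that the mean slope $\beta_{1g}$ of the evolutionary function satisfies $|\beta_{1g}|<1$, and the authors single out the spatial random walk as an interesting case that this leaves out. They also report simulations in which the covariance vanishes at large spatial lags.

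We show that neither feature extends to the driftless random walk. Under the assumptions of Section \ref{sec:model}, an arbitrarily small nonlinearity reduces the variance from order $t$ to order $(\log t)^4$. It also makes the states at any two sites agree to leading order, even if the shocks at those sites are independent. The reason is that one random function is used at every site and every time. It acts as a random environment on the state space, and the same trap in that environment captures each site with high probability. We also find that the linear approximation lasts for a time $\sigma_g^{-4+o(1)}$.

Section \ref{sec:existing} reviews related work. Section \ref{sec:model} states the model and the results, and Section \ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Existing Results for Random Evolutionary Functions}
\label{sec:existing}

The long-run behavior of iterated Gaussian processes has been studied mostly when new randomness is drawn at each step. This is the setting of the equilibrium analysis of state space models in \cite{BH} and of the depth limits of deep Gaussian processes in \cite{DGST,KM}. Those processes are Markovian after the functions are integrated out, so there is no fixed environment to trap them.

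Fixed environments are the subject of the theory of random walks in random environment. Sinai \cite{Sinai} proved that a recurrent nearest-neighbor walk in a nondegenerate, uniformly elliptic, iid environment localizes on the scale $(\log t)^2$. Golosov \cite{Golosov} sharpened the localization, and the limit law was found by Kesten \cite{Kesten} and, independently, by Golosov. Brox \cite{Brox} treated diffusion in a Brownian potential. Seignourel \cite{Seignourel} obtained that diffusion as a weak-disorder limit of Sinai's walk, and his scaling suggests the exponent $4$ found below. All these processes are reversible, with an explicit potential.

Sinai asked whether his theorem holds for other walks. For bounded jumps, after partial results such as \cite{Letchikov}, the question was answered by Bolthausen and Goldsheid \cite{BG}, whose work is the closest to ours. For recurrent walks in iid, uniformly elliptic environments, they prove $(\log t)^2$ behavior unless the walk is a martingale. Their potential comes from products of random matrices whose dimension is the maximal jump. For unbounded jumps, Andjel \cite{Andjel} proved a zero-one law, and Comets and Popov \cite{CP12} proved a law of large numbers under a condition that rules out traps.

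These results do not cover the GRFDSTM, and we know of no version of Sinai's theorem that does. Its state space is continuous and its jumps are unbounded. Its environment is dependent and unbounded, so uniform ellipticity fails. Moreover, Kolmogorov's cycle criterion shows that the chain $x\mapsto g(x)+\text{Gaussian noise}$ is reversible only when $g$ is affine. We replace matrix products by an exact identity for the invariant density, and prove that the resulting potential is nondegenerate at every disorder strength.

Several of our tools are borrowed. We use Gordin's martingale approximation \cite{Gordin} with the dependence coefficients of Wu \cite{Wu}. We bound mixing by the path method of Holley and Stroock \cite{HS}, applied to the variance contraction used by Fill \cite{Fill}; spectral estimates in Sinai's valleys appear in \cite{CP03}. Our coupling at first passages is related to the forgetting of entrance laws in \cite{BG} and to the regeneration scheme of \cite{CP12}.

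\section{The GRFDSTM at the Unit Root}
\label{sec:model}

For $\s\in\R^2$ and $t=1,2,\ldots$, the model is
\begin{align*}
Y(\s,t)&=f(X(\s,t))+\epsilon(\s,t), & f(x)&=\beta_{0f}+\beta_{1f}x+f^*(x),\\
X(\s,t)&=g(X(\s,t-1))+\eta(\s,t), & g(x)&=\beta_{0g}+\beta_{1g}x+b(x).
\end{align*}
Here $f^*$ and $b$ are centered stationary Gaussian processes with continuous paths and variances $\sigma_f^2$ and $\sigma_g^2$. The fields $\epsilon(\cdot,t)$ and $\eta(\cdot,t)$ are centered Gaussian and iid in time, with isotropic covariances $c_\epsilon$ and $c_\eta$. The initial field $X(\cdot,0)$ is Gaussian with mean $\mu_0$ and isotropic covariance $c_0$. These ingredients are independent. We write $c_y$ for the covariance function of $Y$, with $f$ and $g$ integrated out. Throughout we assume the following.

\begin{itemize}
\item[(A)] $\beta_{0g}=0$, $\beta_{1g}=1$, $\beta_{1f}\neq0$, $\sigma_\eta^2:=c_\eta(\s,\s)>0$, and $\mu_0$ is bounded.
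\item[(B)] The correlation function $\rho$ of $b$ is H\"older continuous at $0$. It has the form $\rho(x)=\int q(x+y)q(y)\,dy$, where $q\geq0$ and $\int e^{c|y|}q(y)^2\,dy<\infty$ for some $c>0$.
\end{itemize}
The squared exponential kernel satisfies (B) with Gaussian $q$. The Mat\'ern kernel of any smoothness $\nu>0$ satisfies it with $q(y)\propto y^{\nu-1/2}e^{-\lambda y}\mathbf 1_{y>0}$. We put $\ell_g=\int\rho=(\int q)^2$.

When $\sigma_f=\sigma_g=0$, the state is a spatial random walk and $c_y$ equals
\[
c_{\rm lin}((\s,t),(\s^*,t^*))=\beta_{1f}^2\left[c_0(\s,\s^*)+\min(t,t^*)\,c_\eta(\s,\s^*)\right]+c_\epsilon(\s,\s^*)\mathbf 1_{t=t^*}.
\]

\subsection{A Potential for the State Process}

Given $b$, the state at any one site is a Markov chain on $\R$, whose transition law does not depend on the site. Our first theorem describes the landscape in which it moves. Let $W$ be a standard two-sided Brownian motion.

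\begin{theorem}
\label{thm:potential}
Assume (A) and (B).

(a) Let $\sigma_g>0$. For almost every $b$ the chain has an invariant measure with a positive continuous density $\pi$ such that, as $n\to\infty$,
\[
\left(n^{-1/2}\log\frac{\pi(0)}{\pi(nx)}\right)_{x\in\R}\Rightarrow\kappa W
\]
in the topology of locally uniform convergence. The constant $\kappa$ depends only on $\sigma_g$, $\rho$ and $\sigma_\eta$, and $0<\kappa<\infty$.

(b) As $\sigma_g\to0$, we have $\kappa^2\sim4\ell_g\sigma_g^2/\sigma_\eta^4$.
\end{theorem}

For a diffusion with drift $b$ and variance $\sigma_\eta^2$, the invariant density is $\exp(2\sigma_\eta^{-2}\int_0^xb)$. The proof gives an exact discrete-time counterpart,
\[
\pi(x)=a(x)\exp\left(\int_0^xa(y)b(y)\,dy\right),
\]
where $a(x)$ is positive and depends only weakly on the values of $b$ far from $x$. The positivity of $a$ is what forces $\kappa>0$.

\subsection{Joint Distribution of the Variables at Large Times}

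Let $\omega$ be a continuous function and $r>0$. A point $x$ is an \emph{$r$-minimum} if it minimizes $\omega$ over an interval at both ends of which $\omega\geq\omega(x)+r$. An \emph{$r$-maximum} is an $r$-minimum of $-\omega$. We use the following known facts.

\begin{result}[\cite{Kesten,NP}]
\label{res:valley}
Fix $r>0$ and let $\omega=W$. Almost surely the $r$-minima and $r$-maxima are discrete and alternate. Let $x_-<0<x_+$ be the $r$-maxima adjacent to the origin, and let $x_*=\xi(r)$ be the $r$-minimum between them. Almost surely $x_*\neq0$ and
\begin{itemize}
\item[(V1)] $x_*$ is the only minimizer of $\omega$ on $[x_-,x_+]$, and $\omega(x_\pm)>\omega(x_*)+r$;
\item[(V2)] $\omega<\omega(x_-)$ on $(x_-,x_*]$, and $\omega<\omega(x_+)$ on $[x_*,x_+)$;
\item[(V3)] $\omega(z)-\omega(x)<r$ whenever $x\in[x_-,x_+]$ and $z$ lies between $x$ and $x_*$.
\end{itemize}
The variable $\xi(1)$ has density $\frac2\pi\sum_{k\geq0}\frac{(-1)^k}{2k+1}\exp\{-(2k+1)^2\pi^2|x|/8\}$.
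\end{result}

\begin{theorem}
\label{thm:sinai}
Assume (A) and (B), and let $\sigma_g>0$. Let the sites $\s_1,\ldots,\s_n$ depend arbitrarily on $T$, and let the times $t_i$ satisfy $\log t_i/\log T\to r_i\in(0,\infty)$. Then, as $T\to\infty$,
\[
\frac{\left(Y(\s_1,t_1),\ldots,Y(\s_n,t_n)\right)}{(\log T)^2}\Rightarrow\frac{\beta_{1f}}{\kappa^2}\left(\xi(r_1),\ldots,\xi(r_n)\right),
\]
and all joint moments converge. One Brownian motion defines all the $\xi(r_i)$.
\end{theorem}

The sites do not appear in the limit. Neither does the spatial correlation of $\eta$, which governs the large-time spatial structure of the linear model.

\subsection{Collapse of the Covariance Structure}

Because moments converge, we obtain the leading term of the covariance function.

\begin{corollary}
\label{cor:cov}
Assume (A) and (B), and let $\sigma_g>0$.

(a) If $t\to\infty$ and $\log t^*/\log t\to1$, then uniformly in $\s,\s^*\in\R^2$,
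\[
c_y((\s,t),(\s^*,t^*))=\left(\frac{61}{45}\,\frac{\beta_{1f}^2}{\kappa^4}+o(1)\right)(\log t)^4 .
\]
In particular, the correlation of $Y(\s,t)$ and $Y(\s^*,t^*)$ tends to $1$ uniformly in $\s,\s^*$.

(b) Let $\delta>0$. For every sufficiently large $t$, there is a neighborhood of $(0,1)$ such that, when $(\beta_{0g},\beta_{1g})$ is moved anywhere within it, the correlation of $Y(\s,t)$ and $Y(\s^*,t)$ exceeds $1-\delta$ for all $\s,\s^*$.
\end{corollary}

By part (a), the ratio of the true variance to the linear variance tends to zero. Hence no positive value of $\sigma_g$ is small enough for a time-uniform linear approximation at the unit root. Part (b) shows that the decay in spatial lag suggested in \cite{GB} can fail even when $|\beta_{1g}|<1$.

\subsection{The Lifetime of the Linear Approximation}

It remains to ask how long the approximation lasts.

\begin{theorem}
\label{thm:horizon}
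Assume (A) and (B). Let $\sigma_g>0$ and $\sigma_f\in[0,1]$ vary, with everything else fixed.

(a) If $0<\alpha<4$, then as $\sigma_f,\sigma_g\to0$,
\[
\sup_{\s,\s^*}\ \sup_{1\leq t,t^*\leq\sigma_g^{-\alpha}}\frac{\left|(c_y-c_{\rm lin})((\s,t),(\s^*,t^*))\right|}{\sqrt{tt^*}}\to0 .
\]

(b) There is a constant $C$ such that, for all sufficiently small $\sigma_g$, all $\s$ and all $t\geq1$,
\[
\Var Y(\s,t)\leq C\sigma_g^{-4}\log^4(t+\sigma_g^{-1}).
\]
Consequently, if $\alpha>4$, then as $\sigma_g\to0$,
\[
\sup_{\s}\ \sup_{t\geq\sigma_g^{-\alpha}}\frac{c_y((\s,t),(\s,t))}{c_{\rm lin}((\s,t),(\s,t))}\to0 .
\]
\end{theorem}

A constant drift of size $\sigma_g$ would compete with the noise by time $\sigma_g^{-2}$. The random drift changes sign as the state moves, and this cancellation doubles the exponent. Part (b) says that the exponent cannot be raised further.

\section{Discussion and Concluding Remarks}
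\label{sec:discussion}

A small prior variance for the nonlinear term does not by itself keep the GRFDSTM close to a spatial random walk. For a record of length $T$, the dividing line is $\sigma_g=T^{-1/4+o(1)}$. For fixed $\sigma_g$ and very long records, the prior says that any two sites share a common level to leading order.

Our results concern the prior law, and we make no claim about posterior behavior. We have not treated the boundary case $\alpha=4$, where \cite{Seignourel} suggests a Brox diffusion limit. Nor have we treated the long-time behavior for a fixed drift $\beta_{0g}\neq0$ or at the root $\beta_{1g}=-1$. Finally, we prove that $X(\s,t)-X(\s^*,t)$ is $o((\log t)^2)$ in probability. By analogy with \cite{Golosov} one expects it to be tight.

\section*{Appendix}

Dividing the state by $\sigma_\eta$ preserves (A) and (B). It replaces $(\sigma_g,\ell_g,\kappa^2,\beta_{1f})$ by $(\sigma_g/\sigma_\eta,\ \ell_g/\sigma_\eta,\ \kappa^2\sigma_\eta,\ \beta_{1f}\sigma_\eta)$. We therefore take $\sigma_\eta=1$.

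For a given function $b$, let $(X_t)$ be the chain with transition density $P(x,y)=\phi(y-x-b(x))$, where $\phi$ is the standard normal density. Its law when started from $x$ is $\PP_x$. We write $h(A)=\int_Ah$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable, always with $p\geq2$. Call $I_k=[k,k+1)$ a \emph{cell}, and put $w_k=1+\sup_{I_k}b^2$. For $x\in I_k$ and $y\in I_l$,
\begin{equation}
\label{eq:kernel}
P(x,y)\geq e^{-5w_k}\ \text{ if }|k-l|\leq1,\qquad P(x,y)\leq\min\{1,e^{w_k-(k-l)^2/8}\}.
\end{equation}
In particular, if a measure $G$ satisfies $G\geq GP$ on $I_l$, then
\begin{equation}
\label{eq:neighbor}
G(I_k)\leq e^{5w_k}G(I_l)\qquad\text{for }|k-l|=1 .
\end{equation}

Fix $M\geq3$, to be chosen in Lemma \ref{lem:dependence}. Let $N_k$ be the least integer $n\geq1$ such that $\sum_{|i-k|\leq j}w_i\leq Mj$ for all $j\geq n$. Call $b$ \emph{tempered} if it is continuous and every $N_k$ is finite. Then $\sum_{|i-k|\leq j}w_i\leq M(j+N_k)$ for all $j\geq0$.

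\subsection*{Proof of Theorem \ref{thm:potential}}

In the first three lemmas $b$ is deterministic and tempered, and the positive constants $c$, $C$ and $m_0$ depend only on $M$. We first show that a long crossing forgets its starting point.

\begin{lemma}
\label{lem:crossing}
Let $m\geq\max(N_0,m_0)$ be an integer and $n=m^4$. Let $\nu_x$ be the law under $\PP_x$ of the exit point from $[m,n)$, conditioned on exit to the left. Then $\|\nu_x-\nu_{x'}\|_{TV}\leq Ce^{-cm^2}$ for $x,x'\in[n/2,n)$.
\end{lemma}

\begin{proof}
Call an integer $k\in[n/4,n/2]$ \emph{good} if $\sum_{|i-k|\leq j}w_i\leq100M(2j+1)$ for all $j\geq0$. For $j\geq n$ this is automatic. For $j<n$ the sum involves only $|i|\leq2n$, and these weights total at most $2Mn$. By the Hardy--Littlewood maximal inequality, at most $6n/100$ integers fail to be good. So there are good integers $k_1>\cdots>k_{m^2}$ at mutual distance at least $m$.

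Let $H(x)$ be the probability of leaving $[m,n)$ to the left, with $H=1$ below $m$ and $H=0$ from $n$ on. The conditioned chain is the Doob transform by $H$, and so is Markov. Fix a good $k$ and a starting point in $[k,n)$. Let $G$ be the expected occupation measure of the unconditioned chain before it leaves $[k,n)$, and put $\mu(y)=\int G(dz)P(z,y)$ for $y<k$. The first position of the conditioned chain below $k$ has density proportional to $\mu H$.

By \eqref{eq:neighbor} and goodness, $G(I_{k+i})\leq e^{C(i+1)}G(I_k)$ for $i\geq0$. Hence \eqref{eq:kernel} gives
\[
\mu\geq c\,G(I_k)\ \text{ on }I_{k-1},\qquad \mu\leq C\,G(I_k)e^{-j^2/8}\ \text{ on }I_{k-j},\quad j\geq1 .
\]
Also $H(I_i)\geq e^{-5w_i}H(I_{i-1})$ for all $i<n$, so $H(I_{k-j})\leq e^{Cj}H(I_{k-1})$. Thus $\int\mu H$ lies between two constant multiples of $G(I_k)H(I_{k-1})$. It follows that the density of the first position below $k$ is at least $cH\mathbf 1_{I_{k-1}}/H(I_{k-1})$, which does not depend on the starting point. It also follows that this position is below $k-m$ with probability at most $Ce^{-cm^2}$.

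Now couple two conditioned chains at their successive first passages below $k_1,k_2,\ldots$. Unless one of them has overshot by more than $m$, each passage makes their positions equal with probability at least $c$. Once equal, they follow the same path. The coupling fails with probability at most $(1-c)^{m^2}+2Cm^2e^{-cm^2}$.
\end{proof}

A \emph{box} is a finite union $J$ of consecutive cells. The boxed chain moves by $P$, except that a point falling outside $J$ is replaced by a uniform point of the nearest cell of $J$. Its transition density $P_J$ is at least $P$ on $J$, and obeys the upper bound in \eqref{eq:kernel} up to a constant factor. By Doeblin's condition it has an invariant density $\pi_J$, unique up to scale. For $J\supset I_0$ we normalize it by $\pi_J(I_0)=1$. Applying \eqref{eq:neighbor} to the cell masses, and then \eqref{eq:kernel} to $\pi_J=\pi_JP_J$, gives
\begin{equation}
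\label{eq:harnack}
|\log\pi_J(y)|\leq C(|y|+N_0),\qquad y\in J .
\end{equation}

\begin{lemma}
\label{lem:local}
Let $m\geq\max(N_0,m_0)$, $n=m^4$, $A=[-m,m)$ and $J_m=[-2n,2n)$.

(a) For every box $J\supset J_m$, we have $\int_A|\pi_J-\pi_{J_m}|\leq Ce^{-cm^2}$.

(b) If $\tilde b$ also has $N_0\leq m$, then $\int_A|\pi_{J_m}-\tilde\pi_{J_m}|\leq e^{Cm^4}\sup_{J_m}|b-\tilde b|$.
\end{lemma}

\begin{proof}
Let $L\geq N_0$, and let $K,K'$ be Markov kernels on $[-L,L)$ with invariant laws $\lambda,\lambda'$. Suppose $K\geq P$ there, and put $\delta=\sup_x\|K(x,\cdot)-K'(x,\cdot)\|_{TV}$. Moving one cell at a time shows that $\bar K=L^{-1}\sum_{j=1}^LK^j$ dominates $e^{-CL}$ times Lebesgue measure on $I_0$. Since $\|\lambda'\bar K-\lambda'\|_{TV}\leq L\delta$, Doeblin contraction yields
\begin{equation}
\label{eq:perturb}
\|\lambda-\lambda'\|_{TV}\leq e^{CL}\delta .
\end{equation}
In both applications below, $\lambda(I_0)$ and $\lambda'(I_0)$ are at least $e^{-CL}$ by \eqref{eq:harnack}, so normalizing on $I_0$ only changes $C$. Taking $L=2n$ proves (b).

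For (a), take $L=m$ and let $K,K'$ be the first-return kernels to $A$ of the two boxed chains. It suffices to show that $\delta\leq Ce^{-cm^2}$. The two chains can be run together until they return to $A$ or leave $[-n,n)$, and in the latter case they leave on the same side. The two sides are treated alike. So we need only show that, for any box $J\supset J_m$ and any starting point in $J\cap[n,\infty)$, the entrance law into $A$ is within $Ce^{-cm^2}$ of the restriction of $\nu_{n-1}$ to $A$.

Let $\tau$ be the first time below $m$, and let $G$ be the expected occupation measure before $\tau$. We have $e^{-5w_m}G(I_m)\leq\PP(X_\tau\in I_{m-1})\leq1$. So \eqref{eq:neighbor} gives $G(I_i)\leq e^{Ci}$ for $i\geq m$. The expected number of jumps up to time $\tau$ from a cell $I_i$ to a point below $i/2$ is therefore at most
\[
\sum_{i\geq m}e^{Ci-ci^2}\leq Ce^{-c'm^2}.
\]
If there is no such jump, then $X_\tau\in A$, and the position $z$ that follows the last visit to $[n,\infty)$ before $\tau$ lies in $[n/2,n)$. Summing over the time of that visit gives, for such $z$ and for $A'\subset A$, the joint law
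\[
\PP(dz,\ X_\tau\in A')=\left(\int_{[n,\infty)}G(dx)P(x,z)\right)H(z)\,\nu_z(A')\,dz .
\]
The weights multiplying $\nu_z(A')$ are the law of $z$, and so have total mass $1-O(e^{-cm^2})$ on $[n/2,n)$. Lemma \ref{lem:crossing} finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:potential}
There is a positive continuous function $a$ such that, with $V(z)=-\int_0^zab$, the density $\pi=ae^{-V}$ is invariant for $P$ and has zero net flux:
\begin{equation}
\label{eq:flux}
F_z:=\int_{-\infty}^z\pi(x)P(x,[z,\infty))\,dx=\int_z^\infty\pi(x)P(x,(-\infty,z))\,dx,\qquad z\in\R .
\end{equation}
Moreover, the following hold.

(a) The map $b\mapsto a$ commutes with integer shifts. If $-b(-\,\cdot)$ is tempered, its potential is $V(-\,\cdot)$. If $b\equiv0$, then $a\equiv2$.

(b) On $I_k$ we have $a\leq CN_k^2$ and $|V-V(k)|\leq CN_k$. For all $y\in\R$ and integers $k$,
\[
|\log\pi(y)+V(k)|\leq C(|y-k|+N_k),\qquad F_k\leq e^{-V(k)+CN_k}.
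\]

(c) If $b$ and $\tilde b$ both have $N_0\leq m$, then
\[
\sup_{I_0}|a-\tilde a|\leq Ce^{-cm^2}+e^{Cm^4}\sup_{|x|\leq2m^4}|b(x)-\tilde b(x)| .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}(a), $\pi_J$ converges in $L^1_{\rm loc}$ to some $\pi$ as $J\uparrow\R$. By \eqref{eq:kernel} and \eqref{eq:harnack} we may pass to the limit in the invariance equation, so $\pi=\pi P$. We take the continuous version, which again satisfies \eqref{eq:harnack}. A stationary boxed chain crosses any interior level equally often in both directions, and this gives \eqref{eq:flux} in the limit. Since the limit is over all boxes, $\pi$ transforms with $b$ under integer shifts and reflection, up to a constant factor.

Put $\Psi(u)=\int_u^\infty(y-u)\phi(y)\,dy$ and
\[
Q(z)=\int_{-\infty}^z\pi(x)\Psi(z-x-b(x))\,dx+\int_z^\infty\pi(x)\Psi(x+b(x)-z)\,dx .
\]
This is the total overshoot of the jumps across $z$. Differentiate it in $z$. The two integral terms are $-F_z$ and $F_z$, by \eqref{eq:flux}. Since $\Psi(-u)-\Psi(u)=u$, the boundary terms leave
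\begin{equation}
\label{eq:identity}
Q'(z)=\pi(z)b(z).
\end{equation}
Define $a=\pi/Q$. Then $Q=Q(0)e^{-V}$, so $\pi/Q(0)=ae^{-V}$, which is the normalization in the statement. We keep the normalization $\pi(I_0)=1$ for the rest of this proof.

(a) The symmetries follow from those of $\pi$. If $b\equiv0$, then $\pi(\cdot+1)$ is a multiple of $\pi$ and $Q$ is constant, so $\pi$ is periodic. A periodic solution of $\pi=\pi*\phi$ is constant. Since $2\int_0^\infty\Psi=1/2$, we get $a\equiv2$.

(b) We may take $k=0$. Let $z\in I_0$. By \eqref{eq:kernel} and \eqref{eq:harnack}, the cell $I_i$ contributes at most
\begin{equation}
\label{eq:cell}
\exp\{C(|i|+N_0)-i^2/8\}
\end{equation}
to each of $\pi(z)=\int\pi(x)P(x,z)\,dx$, $Q(z)$ and $F_0$. So all three are at most $e^{CN_0}$. As $\pi(z)\geq e^{-CN_0}$, at least half of $\pi(z)$ comes from $|x|\leq C'N_0$ if $C'$ is large. For these $x$, the number $u=z-x-b(x)$ satisfies $|u|\leq CN_0$, and
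\[
\Psi(\pm u)\geq\Psi(|u|)\geq c\,\phi(u)/(1+u^2).
\]
Hence $Q(z)\geq c\,\pi(z)/N_0^2$. Thus $a\leq CN_0^2$ and $|\log Q|\leq CN_0$ on $I_0$. Together with \eqref{eq:harnack}, this proves (b).

(c) For $m<m_0$ the claim follows from (b). Otherwise, by \eqref{eq:cell}, the points outside $A=[-m,m)$ contribute at most $Ce^{-cm^2}$ to $\pi(z)$ and $Q(z)$. On $A$, the factors multiplying $\pi(x)$ are bounded by $Cm$ and are $1$-Lipschitz in $b(x)$. So Lemma \ref{lem:local} bounds $|\pi(z)-\tilde\pi(z)|$ and $|Q(z)-\tilde Q(z)|$ by an expression of the stated form. All four numbers lie in $[e^{-Cm},e^{Cm}]$, so the same form of bound holds for the ratios.
\end{proof}

We now return to random $b$. Fix $\bar\sigma$ and let $0<\sigma_g\leq\bar\sigma$. Constants may now depend on $\rho$ and $\bar\sigma$, but not on $\sigma_g$ unless we say so. By (B), for a two-sided Brownian motion $Z$ we may write
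\[
b=\sigma_g\sum_{j\in\mathbb Z}\psi_j(\cdot-j),\qquad\psi_j(x)=\int_0^1q(x-y)\,dZ(j+y).
\]
The $\psi_j$ are iid. The variance of $\psi_0(x)$ decays exponentially in $|x|$, and that of $\psi_0(x)-\psi_0(x')$ is at most $2-2\rho(x-x')$. Taking the geometric mean of the two resulting bounds on increments and applying Dudley's bound gives $\E\sup_{I_k}|\psi_0|\leq Ce^{-c|k|}$. So, for some $\gamma>0$, $\psi_0$ is a Gaussian element of the separable Banach space of continuous functions with $e^{\gamma|x|}\psi(x)\to0$, under the norm $\|\psi\|=\sup_xe^{\gamma|x|}|\psi(x)|$. Its support contains $0$ and the Cameron--Martin element
\[
\psi^\circ(x)=\int_0^1q(x-y)\,dy,
\]
which is nonnegative and not identically zero.

By Fernique's theorem, we can choose $c_1,C_1$ with $\E e^{c_1\|\psi_0\|^2}\leq C_1$ and $e^{c_1(\|\psi^\circ\|+1)^2}\leq C_1$. Let $(\psi_j')$ be an independent copy of $(\psi_j)$. A superscript $(j)$ means that $\psi_j$ has been replaced by $\psi_j'$. We will need to condition these variables. So call a law of $(\psi_j,\psi_j')_{j\in\mathbb Z}$ \emph{admissible} if all its components are independent and each satisfies $\E e^{c_1\|\cdot\|^2}\leq C_1$. Put
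\[
v_k=V(k+1)-V(k)=-\int_{I_k}ab .
\]

\begin{lemma}
\label{lem:dependence}
One can choose $M$ so that, under every admissible law,
\[
\PP(N_k>n)\leq Ce^{-n},\qquad\|v_k\|_p\leq C_p\sigma_g,\qquad\|v_k-v_k^{(j)}\|_p\leq\frac{C_p\sigma_g}{(1+|k-j|)^{4}} .
\]
\end{lemma}

\begin{proof}
Take $k=0$. By the Cauchy--Schwarz inequality,
\[
\sum_{|i|\leq n}w_i\leq3n+C\sum_j\theta_j\|\psi_j\|^2,\qquad\theta_j=e^{-\gamma(|j|-n)_+}.
\]
Since $\theta_j\leq1$ and $\sum_j\theta_j\leq Cn$, Jensen's inequality gives $\E\exp(c_1\sum_j\theta_j\|\psi_j\|^2)\leq C_1^{Cn}$. So $\PP(\sum_{|i|\leq n}w_i>Mn)\leq e^{-n}$ for large $M$. This proves the first bound, and the second follows from $a\leq CN_0^2$.

For the third, let $j\neq0$ and $m=\lceil|j|^{1/5}\rceil$. If $N_0,N_0^{(j)}\leq m$, Lemma \ref{lem:potential}(c) gives
\[
\sup_{I_0}|a-a^{(j)}|\leq Ce^{-cm^2}+e^{Cm^4-\gamma|j|}\left(\|\psi_j\|+\|\psi_j'\|\right).
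\]
The complementary event has probability at most $Ce^{-m}$, and on it we use Lemma \ref{lem:potential}(b). So every moment of this supremum decays faster than any power of $|j|$. Now apply H\"older's inequality to
\[
|v_0-v_0^{(j)}|\leq\sup_{I_0}|a-a^{(j)}|\,\sup_{I_0}|b|+\sup_{I_0}a^{(j)}\,\sup_{I_0}|b-b^{(j)}| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:potential}]
Under the Gaussian law, $(v_k)$ is stationary. Since $-b(-\,\cdot)$ has the law of $b$, we have $V(n)\stackrel d=V(-n)\stackrel d=-V(n)$. So $V(n)$ is symmetric and $\E v_k=0$.

For a function $\Xi$ of $(\psi_i)$, let $\mathcal P_j\Xi=\E(\Xi\mid\psi_i,i\leq j)-\E(\Xi\mid\psi_i,i<j)$. Then $\|\mathcal P_j\Xi\|_p\leq\|\Xi-\Xi^{(j)}\|_p$. By Lemma \ref{lem:dependence}, the series
\[
D_j=\sum_k\mathcal P_jv_k,\qquad U_n=\sum_{j<n\leq k}\mathcal P_jv_k-\sum_{k<n\leq j}\mathcal P_jv_k
\]
converge absolutely in $L^p$, with norms at most $C_p\sigma_g$. Both sequences are stationary, $(D_j)$ is an ergodic martingale difference sequence, and
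\begin{equation}
\label{eq:gordin}
v_k=D_k+U_k-U_{k+1}.
\end{equation}
Put $\kappa=\|D_0\|_2$. Partial sums of stationary ergodic square-integrable martingale differences satisfy the invariance principle \cite{Billingsley}. For each fixed $R$, the maxima of $|U_k|$ and $N_k$ over $|k|\leq Rn$ are $o(\sqrt n)$ in probability. Hence, by stationarity and Lemma \ref{lem:potential}(b),
\begin{equation}
\label{eq:fclt}
n^{-1/2}V(n\,\cdot)\Rightarrow\kappa W,
\end{equation}
and the same holds for $\log(\pi(0)/\pi)$ in place of $V$.

Suppose that $\kappa=0$. Approximating $U_0$ by functions of finitely many $\psi_i$ shows that $\|U_n-U_n^{(0)}\|_2\to0$ as $|n|\to\infty$. So \eqref{eq:gordin} telescopes to
\begin{equation}
\label{eq:zero}
\sum_k\left(v_k-v_k^{(0)}\right)=0\quad\text{almost surely}.
\end{equation}
For $0<\delta<1$, condition on the event
\[
\|\psi_0-\psi^\circ\|<\delta,\qquad\|\psi_0'\|<\delta,\qquad\|\psi_j\|<\delta\ \text{ for }0<|j|\leq1/\delta .
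\]
It has positive probability, so \eqref{eq:zero} persists. The conditioned law is admissible. As $\delta\to0$, we have $b\to\sigma_g\psi^\circ$ and $b^{(0)}\to0$ locally uniformly in probability. Both limits are tempered, because the corresponding deterministic laws are admissible. Let $a^\circ$ be the function $a$ of the environment $\sigma_g\psi^\circ$. Lemmas \ref{lem:potential}(c) and \ref{lem:dependence} show that the conditional mean of $v_k-v_k^{(0)}$ tends to $-\sigma_g\int_{I_k}a^\circ\psi^\circ$, and is bounded by $C(1+|k|)^{-4}$. Then \eqref{eq:zero} gives $\int a^\circ\psi^\circ=0$. This is impossible, since $a^\circ>0$ and $\psi^\circ$ is nonnegative and nonzero. Part (a) follows.

For (b), keep the $\psi_j$ fixed and let $\sigma_g\to0$. By Lemmas \ref{lem:potential} and \ref{lem:dependence}, $\sup_{I_k}|a-2|\to0$ in every $L^p$. So $\mathcal P_0v_k/\sigma_g\to-2\int_{I_k}\psi_0$ in $L^2$. By dominated convergence in $k$,
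\[
D_0/\sigma_g\to-2\int\psi_0=-2\,(Z(1)-Z(0))\int q\qquad\text{in }L^2 .
\]
The variance of the limit is $4\ell_g$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sinai}}

We need a localization lemma for deterministic environments, and a moment bound.

\begin{lemma}
\label{lem:quenched}
Let $T\to\infty$ along a sequence, put $\Lambda=\log T$, and let $\log t/\Lambda\to r>0$. Consider tempered environments, depending on $T$, for which $\max_{|k|\leq\Lambda^3}N_k=o(\Lambda)$ and $V(\Lambda^2\,\cdot)/\Lambda\to\omega$ locally uniformly. Suppose that $x_-<0<x_+$ and $x_*\neq0$ satisfy (V1)--(V3). Then, for every fixed $k$ and $\delta>0$,
\[
\int_{I_k}\PP_x\left(|X_t/\Lambda^2-x_*|>\delta\right)dx\to0 .
\]
\end{lemma}

\begin{proof}
Assume $x_*>0$; otherwise interchange left and right. Let $k_-,k_*,k_+$ be the integer parts of $\Lambda^2x_-,\Lambda^2x_*,\Lambda^2x_+$, and let $J=[k_-,k_+)$. By Lemma \ref{lem:potential}(b), uniformly on $J$,
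\[
w_i=o(\Lambda),\qquad\pi(y)=T^{-\omega(y/\Lambda^2)+o(1)},\qquad F_{k_\pm}\leq T^{-\omega(x_\pm)+o(1)} .
\]
For a bounded function $h$, let $\Gamma h(x)$ be its variance after one step from $x$ of any given kernel that dominates $P$ on $J$. For $x\in I_i\subset J$ and $j\in\{i,i+1\}$ with $I_j\subset J$, \eqref{eq:kernel} gives
\[
\iint_{I_i\times I_j}(h(y)-h(z))^2\,dy\,dz\leq2e^{10w_i}\Gamma h(x).
\]
Insert independent uniform points in the intermediate cells and use the Cauchy--Schwarz inequality. For cells $I_i,I_l\subset J$ with $i\leq l$, this yields
\begin{equation}
\label{eq:path}
\iint_{I_i\times I_l}(h(y)-h(z))^2\,dy\,dz\leq T^{\,\max\{\omega(x):\,i\leq\Lambda^2x\leq l\}+o(1)}\int_i^{\max(l,i+1)}\pi\,\Gamma h .
\end{equation}

\emph{Step 1: the chain stays in $J$.} Let $u(x)$ be the $\PP_x$-probability of being outside $J$ at some time up to $t$. By invariance, $\int_J\pi u\leq t(F_{k_-}+F_{k_+})$. So (V1) gives $\int_{|y-k_*|\leq2\Lambda}u(y)\,dy\to0$. A jump longer than $\Lambda$ from a point of $J$ has probability at most $e^{-c\Lambda^2}$. Since $u\leq Pu$ on $J$ and $P(x,y)\leq1$, it follows that $u\to0$ uniformly on $[k_*,k_*+\Lambda]$.

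Let $h(x)$ be the probability of leaving $[k_-,k_*)$ to the left, with $h=1$ below $k_-$ and $h=0$ from $k_*$ on. We have $Ph=h$ on this interval, so invariance gives
\[
\int_{k_-}^{k_*}\pi\,\Gamma h=\int_{k_-}^{k_*}\pi\left(P(h^2)-h^2\right)\leq F_{k_-}.
\]
By \eqref{eq:path} for the cells $I_k$ and $I_{k_*}$, and by (V2),
\[
\int_{I_k}h^2\leq T^{\,\max_{[0,x_*]}\omega-\omega(x_-)+o(1)}\to0 .
\]
Stopping at the exit from $[k_-,k_*)$ shows that, on $I_k$,
\[
u\leq h+te^{-c\Lambda^2}+\sup_{[k_*,k_*+\Lambda]}u .
\]
Hence $\int_{I_k}u\to0$.

\emph{Step 2: the chain mixes in $J$.} Define a kernel $\hat P$ on $J$ that follows $P$, but replaces a point outside $J$ by a draw from the density proportional to $\int_{J^c}\pi(x)P(x,\cdot)\,dx$ on $J$. Under $\pi$, the flows into and out of $J$ are equal. So $\hat\pi=\pi\mathbf 1_J/\pi(J)$ is invariant for $\hat P$. Note that $\pi(J)=T^{-\omega(x_*)+o(1)}$. By (V1), (V3) and compactness,
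\[
r':=\max_{x_-\leq x\leq z\leq y\leq x_+}\left\{\omega(z)-\omega(x)-\omega(y)+\omega(x_*)\right\}<r .
\]
Summing \eqref{eq:path} over pairs of cells, now with $\Gamma$ defined by $\hat P$, gives for every bounded $h$
\[
\Var_{\hat\pi}h\leq T^{r'+o(1)}\int_J\hat\pi\,\Gamma h=T^{r'+o(1)}\left(\Var_{\hat\pi}h-\Var_{\hat\pi}\hat Ph\right).
\]
Therefore $\Var_{\hat\pi}\hat P^th\leq\exp(-T^{r-r'-o(1)})\Var_{\hat\pi}h$. Take $h$ to be the indicator of $\{|x/\Lambda^2-x_*|>\delta\}$. By (V1), $\int\hat\pi h\to0$. Since $\hat\pi$ is bounded below on $J$ by a fixed power of $T$, we get $\hat P^th\to0$ in $L^2(I_k)$. The two chains agree until the first exit from $J$, so Step 1 finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:moment}
For all $\s$ and all $t\geq1$,
\[
\|X(\s,t)\|_p\leq C_p\,\sigma_g^{-2}\log^2(2+t+\sigma_g^{-1}).
\]
For $\sigma_g\leq\bar\sigma$, the constant depends on $\sigma_g$ only through a positive lower bound for $\kappa/\sigma_g$.
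\end{lemma}

\begin{proof}
We first show that long intervals contain high barriers. By \eqref{eq:gordin} and Burkholder's inequality, $\|V(L)\|_2\geq c\sigma_g\sqrt L$ and $\|V(L)\|_4\leq C\sigma_g\sqrt L$ for all integers $L\geq L_0$. By symmetry and the Paley--Zygmund inequality, there is $c_2>0$ with $\PP(V(L)\geq2c_2\sigma_g\sqrt L)\geq c_2$. Let $\zeta$ vanish below $c_2$, equal $1$ above $2c_2$, and be linear in between. Put
\[
\Xi=\sum_{i=0}^{n-1}\zeta\left(\frac{V((i+1)L)-V(iL)}{\sigma_g\sqrt L}\right).
\]
Then $\E\Xi\geq c_2n$. Burkholder's inequality for the differences $\mathcal P_j\Xi$, with Lemma \ref{lem:dependence}, gives
\[
\|\Xi-\E\Xi\|_{2p}^2\leq C_p\sum_j\|\Xi-\Xi^{(j)}\|_{2p}^2\leq\frac{C_p}L\sum_j\Big(\sum_{0\leq k<nL}(1+|k-j|)^{-4}\Big)^2\leq C_pn .
\]
So $\PP(\Xi=0)\leq C_pn^{-p}$. Given $R\geq1$ and $x\geq8$, choose $L=\lceil CR^2/\sigma_g^2\rceil$ with $C$ large, and use stationarity. Except with probability $C_p(R^2/(\sigma_g^2x))^p$, there are integers $k,l\in[x/2,x]$ with
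\begin{equation}
\label{eq:rise}
l-k\geq R,\qquad V(l)-V(k)\geq R .
\end{equation}

Next fix the environment and integers $k<k+d\leq l$. Let $u(y)$ be the $\PP_y$-probability of reaching $[l,\infty)$ within $t$ steps. By invariance, $\int_{-\infty}^l\pi u\leq tF_l$. By \eqref{eq:kernel}, from any point below $k$ the probability of jumping into $[k+d,\infty)$ is at most $Ce^{MN_k-d^2/8}$. Sum over the time of first passage above $k$, and use $P(\cdot,\cdot)\leq1$ and Lemma \ref{lem:potential}(b). A chain started below $k$ then reaches $[l,\infty)$ within $t$ steps with probability at most
\begin{equation}
\label{eq:cross}
t\int_k^{k+d}u+Cte^{MN_k-d^2/8}\leq t^2e^{V(k)-V(l)+C(d+N_k+N_l)}+Cte^{MN_k-d^2/8}.
\end{equation}

Put $\Lambda=\log(tx)$, and choose large constants $C_2,C_3,C_4$ in this order, depending on $p$. Except with probability $Cx^{-p}$, we have $N_i\leq C_2\Lambda$ for all integers $i\in[0,x]$. Take $d=\lceil C_3\Lambda\rceil$ and $R=C_4\Lambda\geq d$. Under \eqref{eq:rise}, the bound \eqref{eq:cross} is then at most $Cx^{-p}$. Also $X(\s,1)$ is bounded in $L^p$ uniformly in $\s$, because $b(X(\s,0))\sim N(0,\sigma_g^2)$. So $X(\s,1)<x/2$ except with probability $C_px^{-p}$. Reflection gives the same estimates on the left. Altogether,
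\[
\PP(|X(\s,t)|>x)\leq C_p\left(\frac{\log^2(tx)}{\sigma_g^2x}\right)^p .
\]
For $x=y\,\sigma_g^{-2}\log^2(2+t+\sigma_g^{-1})$ and $y\geq C$, this is at most $C_p((1+\log y)^2/y)^p$. Since $p$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sinai}]
Take any sequence $T\to\infty$ and put $\Lambda=\log T$. By Lemma \ref{lem:dependence}, $\max_{|k|\leq\Lambda^3}N_k/\Lambda\to0$ in probability. Combine this with \eqref{eq:fclt} and Skorokhod's representation. We obtain environments $b_T$, each with the law of $b$, that almost surely satisfy the hypotheses of Lemma \ref{lem:quenched} with $\omega=W(\kappa^2\,\cdot)$. Take the other ingredients of the model independent of all the $b_T$. By Result \ref{res:valley}, the lemma applies to each $r_i$, with $x_*=\xi(r_i)/\kappa^2$.

Given the environment, $X(\s_i,1)$ has density at most $1$. Hence, for every integer $R$,
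\[
\PP\left(|X(\s_i,t_i)/\Lambda^2-x_*|>\delta\right)\leq\PP(|X(\s_i,1)|>R)+\E\int_{-R}^R\PP_x\left(|X_{t_i-1}/\Lambda^2-x_*|>\delta\right)dx .
\]
The first term is $O(R^{-2})$ uniformly in the site, and the second tends to zero by bounded convergence. So each coordinate converges in probability on this space, and the coordinates therefore converge jointly.

By independence, $f^*(X(\s,t))\sim N(0,\sigma_f^2)$. So $Y-\beta_{1f}X$ is bounded in every $L^p$, uniformly in space and time. This transfers the limit to $Y$. Lemma \ref{lem:moment} gives the uniform integrability needed for the moments.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:cov}}

The density in Result \ref{res:valley} is symmetric, with second moment
\[
\frac{4096}{\pi^7}\sum_{k\geq0}\frac{(-1)^k}{(2k+1)^7}=\frac{61}{45}.
\]
Part (a) is thus Theorem \ref{thm:sinai} with $r_1=r_2=1$. The convergence is uniform because the sites in that theorem may depend on $T$.

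For (b), fix $t$. Given $b$ and the centered noises at $\s$, whose joint law does not depend on $\s$, the state $X(\s,t)$ is a continuous function of $(\beta_{0g},\beta_{1g},\mu_0(\s))$. On compact parameter sets it is dominated in $L^2$, because $|b(x)|\leq|x|+CN_0$. So, on some neighborhood of $(0,1)$, it is within $L^2$ distance $1$ of its value at $(0,1)$ for every $\s$. Then $Y(\s,t)$ changes by at most $|\beta_{1f}|+2\sigma_f$ in $L^2$. For large $t$ this is negligible against its standard deviation, which has order $(\log t)^2$ by (a). \qed

\subsection*{Proof of Theorem \ref{thm:horizon}}

The cancellation in the drift is captured by an approximately harmonic change of coordinate.

\begin{lemma}
\label{lem:linear}
Let $b$ be a deterministic measurable function and $B(x)=\int_0^xb$. Suppose that $|b|\leq\bar b$ and $|B|\leq\bar B$, where $\bar b\leq\bar B$ and $\bar B$ is below a small absolute constant. Then, from any starting point, $R_t=\sum_{j<t}b(X_j)$ satisfies
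\[
\|R_t\|_p\leq C_p\left(\bar B\sqrt t+\bar b^2t\right).
\]
\end{lemma}

\begin{proof}
Let $P_0$ denote convolution with $\phi$, and let $k_0(z)=2\Psi(|z|)$. By Taylor's formula, $P_0u-u=\frac12k_0*u''$ whenever $u'$ is Lipschitz. In particular, $\hat k_0(\theta)=2(1-e^{-\theta^2/2})/\theta^2$. The function $(e^{\theta^2/2}-1)^{-1}-2\theta^{-2}$ is smooth, and both it and its derivative are square integrable. So it is the Fourier transform of some $\varrho\in L^1$. Comparing transforms gives $(\phi-\delta_0)*(\delta_0+\varrho)=k_0-\delta_0$. Hence $\chi=b+\varrho*b$ satisfies
\[
|\chi|\leq C\bar b,\qquad P_0\chi-\chi=k_0*b-b .
\]

Define $S(x)=\int_0^xe^{-2B}+e^{-2B(x)}\chi(x)$. Fix $x$, and put
\[
u(y)=\chi(y)-2\int_x^y(B(z)-B(x))\,dz .
\]
Then $P_0u-u=-b$ and $|u(y)|\leq C\bar b(1+|y-x|)^2$. The latter bound gives $Pu(x)-P_0u(x)=O(\bar b^2)$. Since $|B(z)-B(x)|\leq\min(\bar b|z-x|,2\bar B)$, expanding the exponentials gives
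\[
e^{2B(x)}(S(y)-S(x))=y-x+u(y)-u(x)+O\left(\bar b^2(1+|y-x|)^3\right).
\]
Integrate against $P(x,y)\,dy$. The terms $b(x)$ and $-b(x)$ cancel, leaving $|PS-S|\leq C\bar b^2$.

Let $\Theta(x)=S(x)-x$. Then $|\Theta(y)-\Theta(x)|\leq C\bar B(1+|y-x|)$ and $b=\Theta-P\Theta+O(\bar b^2)$. Therefore
\[
R_t=\Theta(X_0)-\Theta(X_t)+\sum_{j<t}\left(\Theta(X_{j+1})-P\Theta(X_j)\right)+O(\bar b^2t).
\]
The sum is a martingale whose increments have $L^p$ norm at most $C_p\bar B$. Also $\|X_t-X_0\|_p\leq C_p\sqrt t+\|R_t\|_p$. Burkholder's inequality now gives
\[
\|R_t\|_p\leq C\bar B\|R_t\|_p+C_p(\bar B\sqrt t+\bar b^2t).
\]
Since $|R_t|\leq\bar bt$, the first term on the right is finite and can be absorbed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
By Theorem \ref{thm:potential}(b), the constants in Lemma \ref{lem:moment} are uniform for small $\sigma_g$. This gives the first claim of (b). The second follows because $c_{\rm lin}((\s,t),(\s,t))\geq\beta_{1f}^2t$.

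For (a), write $\sigma=\sigma_g$ and choose $\theta\in(\alpha/2,2)$. For a small $\delta>0$, put
\[
n=\lceil\sigma^{-\theta}\rceil,\qquad\bar b=\sigma^{1-\delta},\qquad\bar B=\sigma^{1-\theta/2-\delta},
\]
where $\delta$ is chosen so that $\bar B\to0$ and $\bar b^2\sigma^{-\alpha/2}\to0$. Call an event \emph{negligible} if its probability is $O(\sigma^j)$ for every $j$, uniformly in $\s$. Since $\Var\int_0^kb\leq\ell_g\sigma^2|k|$, Gaussian tail bounds and a union bound over cells show that $b\mathbf 1_{[-n,n]}$ satisfies the hypotheses of Lemma \ref{lem:linear} outside a negligible event.

For such environments, drive a chain with this truncated drift by $X(\s,0)$ and $\eta(\s,\cdot)$. Its accumulated drift is $o(\sqrt t)$ in every $L^p$, uniformly for $1\leq t\leq\sigma^{-\alpha}$. So its position has $L^p$ norm at most $C_p\sigma^{-\alpha/2}$. By Markov's inequality with large $p$ and a union bound over time, the event that it leaves $[-n,n]$ by time $\sigma^{-\alpha}$ is negligible. Until it leaves, it equals $X(\s,\cdot)$.

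Let $R(\s,t)=X(\s,t)-X(\s,0)-\sum_{j=1}^t\eta(\s,j)$. Lemma \ref{lem:moment} gives $\|R(\s,t)\|_4=O(\sigma^{-3})$ for $t\leq\sigma^{-\alpha}$. So, by the Cauchy--Schwarz inequality, the negligible events contribute $o(1)$ to $\|R(\s,t)\|_2$. Hence $\|R(\s,t)\|_2=o(\sqrt t)$, uniformly in $\s$ and $1\leq t\leq\sigma^{-\alpha}$.

Finally, $Y(\s,t)$ differs from the linear model driven by the same noises by $\beta_{1f}R(\s,t)+f^*(X(\s,t))$. This difference has $L^2$ norm at most $o(\sqrt t)+\sigma_f$, while the linear model has standard deviation $O(\sqrt t)$. One more use of the Cauchy--Schwarz inequality proves (a).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Andjel} E. D. Andjel. A zero or one law for one dimensional random walks in random environments. \emph{Ann. Probab.} 16 (1988), 722--729.
\bibitem{BH} T. Beckers and S. Hirche. Equilibrium distributions and stability analysis of Gaussian process state space models. arXiv:1811.06653.
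\bibitem{Billingsley} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed., Section 18. Wiley, 1999.
\bibitem{BG} E. Bolthausen and I. Goldsheid. Lingering random walks in random environment on a strip. \emph{Comm. Math. Phys.} 278 (2008), 253--288.
\bibitem{Brox} T. Brox. A one-dimensional diffusion process in a Wiener medium. \emph{Ann. Probab.} 14 (1986), 1206--1218.
\bibitem{CP03} F. Comets and S. Popov. Limit law for transition probabilities and moderate deviations for Sinai's random walk in random environment. \emph{Probab. Theory Related Fields} 126 (2003), 571--609.
\bibitem{CP12} F. Comets and S. Popov. Ballistic regime for random walks in random environment with unbounded jumps and Knudsen billiards. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48 (2012), 721--744.
\bibitem{DGST} M. Dunlop, M. Girolami, A. Stuart and A. Teckentrup. How deep are deep Gaussian processes? \emph{J. Mach. Learn. Res.} 19 (2018).
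\bibitem{Fill} J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. \emph{Ann. Appl. Probab.} 1 (1991), 62--87.
\bibitem{Golosov} A. O. Golosov. Localization of random walks in one-dimensional random environments. \emph{Comm. Math. Phys.} 92 (1984), 491--506.
\bibitem{Gordin} M. I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10 (1969), 1174--1176.
\bibitem{GB} S. Guha and S. Bhattacharya. Gaussian random functional dynamic spatio-temporal modeling of discrete-time spatial time series data. arXiv:1405.6531.
\bibitem{HS} R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.} 115 (1988), 553--569.
\bibitem{Kesten} H. Kesten. The limit distribution of Sinai's random walk in random environment. \emph{Physica A} 138 (1986), 299--309.
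\bibitem{KM} M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218.
\bibitem{Letchikov} A. V. Letchikov. Localization of one-dimensional random walks in random environments. \emph{Soviet Sci. Rev. C Math. Phys.} 8 (1989).
\bibitem{NP} J. Neveu and J. Pitman. Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. \emph{S\'eminaire de Probabilit\'es XXIII} (1989), 239--247.
\bibitem{Seignourel} P. Seignourel. Discrete schemes for processes in random media. \emph{Probab. Theory Related Fields} 118 (2000), 293--322.
\bibitem{Sinai} Ya. G. Sinai. The limiting behavior of a one-dimensional random walk in a random medium. \emph{Theory Probab. Appl.} 27 (1982), 256--268.
\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 14150--14154.
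\end{thebibliography}

\end{document}
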